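# Two-Sided Tail Bounds for the Langevin Algorithm's Stationary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin Algorithm with stepsize $\eta$ converges to a distribution $\pi_\eta$ rather than to its target $\pi\propto e^{-f}$. For convex, $M$-smooth $f$ on $\mathbb R^d$, Altschuler and Talwar proved that $\pi_\eta$ has sub-exponential tails, and left matching lower bounds open. We determine how far the tails of $\pi_\eta$ can be from those of $\pi$, in both directions. For $\eta\le 1/M$ and $\delta\le e^{-2}$, the balls around a minimizer that carry mass $1-\delta$ under $\pi_\eta$ and under $\pi$ have radii within a factor
$$O\Big(1+\frac{\eta^2M^2d}{\log(1/\delta)}\Big)$$
of each other. This factor is attained in each direction; in particular, $\pi_\eta$ can be much more concentrated than $\pi$. The ratio of the radii tends to $1$, uniformly over $f$, when $\eta M$ and $\eta^2M^2d/\log(1/\delta)$ tend to $0$. The comparison extends to all stepsizes $\eta<2/M$ and to the concentration of Lipschitz functions.

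## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex with $M$-Lipschitz gradient. The Langevin Algorithm draws approximate samples from $\pi\propto e^{-f}$ by iterating
$$X_{k+1}=X_k-\eta\nabla f(X_k)+Z_k,\qquad Z_k\sim\mathcal N(0,2\eta I_d)\ \text{i.i.d.}\tag{1.1}$$
This is the Euler scheme for the Langevin Diffusion $dX_s=-\nabla f(X_s)\,ds+\sqrt2\,dB_s$. The diffusion preserves $\pi$, but the scheme preserves a different distribution $\pi_\eta$. Anyone who uses (1.1) to estimate an extreme quantile therefore faces the following question:

$$\textit{Are the tails of }\pi_\eta\textit{ those of }\pi\textit{?}$$

**Upper and lower bounds.** Altschuler and Talwar [2, Theorem 5.1] showed that if $\eta\le1/M$, then under $\pi_\eta$ the distance to a minimizer $x^*$ is at most $R+C\log(A/\delta)$ with probability $1-\delta$. Their parameters come from a linear minorant of $f$ rather than from the actual tails of $\pi$, and $A\to\infty$ as $\eta\to0$. They left lower bounds for $\pi_\eta$ open. On the grounds that $\pi_\eta$ ought not to concentrate better than $\pi$, they conjectured that their bound is tight for the univariate Huber potential [2, §5.2].

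**Contributions.** Let $Q_\nu(t)$ be the radius of the ball around $x^*$ with $\nu$-mass $1-e^{-t}$. In §4 we prove that for $\eta\le1/M$ and $t\ge2$,
$$\frac1C\Big(1+\frac{\eta^2M^2d}{t}\Big)^{-1}\le\frac{Q_{\pi_\eta}(t)}{Q_\pi(t)}\le C\Big(1+\frac{\eta^2M^2d}{t}\Big),\tag{1.2}$$
where $C$ is universal. We also show that neither side can be improved beyond the constant.

So, beyond the level $t=\eta^2M^2d$, the two distributions have the same tail radii up to universal constants, whether the decay is exponential, Gaussian or anything in between. The case $d=1$ proves the conjecture of [2]. Before that level, the principle behind the conjecture is false: at $\eta=1/M$, discretization can shrink the typical radius by a factor of order $d$.

In §5 we show that the ratio in (1.2) is $1\pm O(\theta\log^{3/2}(1/\theta))$ when $\theta\asymp\eta M\sqrt{1+d/t}$ is small, and we give a version for every seminorm. In §6 we treat Lipschitz statistics and the iterates of the algorithm.

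**Techniques.** We start the algorithm at $\pi$ and play two effects against each other. In $n$ steps, its law moves away from $\pi$ by a distance of only about $\eta M\sqrt{d\cdot\eta n}$. In the same time, the noise hides initial displacements of order $\sqrt{\eta n}$. Both quantities scale as $\sqrt n$, so we can choose $n$ according to the unknown distance between $\pi$ and $\pi_\eta$. This bounds that distance by half of itself, taken at a slightly higher confidence level, plus the concentration radius of *either* distribution. This symmetry produces the lower bounds, and no strict contraction is needed.

**Related work.** For strongly convex $f$, the distribution $\pi_\eta$ is sub-Gaussian [2, Theorem 4.1] and satisfies a log-Sobolev inequality [20, Theorem 8]. For convex $f$, the analysis of Durmus, Majewski and Miasojedow [9] gives $\mathrm{KL}(\pi_\eta\|\pi)=O(\eta Md)$. Pedrotti and Whalley [17] recently proved $W_2(\pi,\pi_\eta)\le6\eta M\sqrt{d/m}$ for $m$-strongly convex $f$. Such bounds on the average error do not locate extreme quantiles.

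Several ingredients below come from earlier work.

- Proposition 3.5 follows [17] in splitting the discretization error into a telescoping part and a martingale. They obtain the splitting in $L^2$ by spectral calculus. We obtain an explicit one from the proximal sampler [13], which gives all moments.
- Lemma 3.2 is known. It combines a form of privacy amplification by iteration [11, 6] with Gaussian isoperimetry; see [3, 4] for diffusions. Combining such regularization with Wasserstein error estimates is the theme of [1].
- Lemma 3.3 is a self-improvement of concentration, of the kind E. Milman [16] established for log-concave measures.

## 2 Preliminaries

**Assumptions.** Throughout, $f$ is convex and $M$-smooth, $\int e^{-f}<\infty$, and $0<\eta<2/M$. Then $f$ is coercive. We fix any minimizer $x^*$, and outside §4.2 we normalize $x^*=0$ and $f(0)=0$. Recall the cocoercivity inequality
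$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1M|\nabla f(x)-\nabla f(y)|^2.\tag{2.1}$$
It implies that $T(x):=x-\eta\nabla f(x)$ is $1$-Lipschitz.

**Notation.** The Euclidean norm is $|\cdot|$, and $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. We write $A^\rho:=\{x:\operatorname{dist}(x,A)\le\rho\}$. The Markov kernel of (1.1) is $P$. The letters $c,C$ denote positive universal constants that may change between occurrences. Set
$$\varepsilon:=\frac{\eta M}{\sqrt{2-\eta M}},\qquad a_t:=\varepsilon\sqrt{d+t},\qquad\theta_t:=\frac{a_t}{\sqrt t},\qquad\hat t:=t+a_t^2=(1+\theta_t^2)\,t.$$
If $\eta\le1/M$, then $\varepsilon\le\eta M$ and $\hat t\le2t+\eta^2M^2d$.

**Measures of concentration.** For probability measures $\mu,\nu$ on $\mathbb R^d$, define
$$\begin{aligned}
Q_\nu(t)&:=\min\{\rho:\ \nu(|x-x^*|>\rho)\le e^{-t}\},\\
r_\nu(t)&:=\sup\{\operatorname{dist}(A,B):\ \nu(A),\nu(B)\ge e^{-t}\},\\
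w_t(\mu,\nu)&:=\min\{\rho:\ \mathbb P[|X-Y|>\rho]\le e^{-t}\text{ for some coupling }(X,Y)\text{ of }\mu,\nu\}.
\end{aligned}$$
We call $r_\nu$ the concentration radius. Its definition gives
$$\nu(A)\ge e^{-t}\quad\Longrightarrow\quad\nu(A^{r_\nu(t)})\ge1-e^{-t}.\tag{2.2}$$
If $\nu$ has a positive density, as $\pi$ and $\pi_\eta$ do, then $r_\nu(t)\le2Q_\nu(t)$. Strassen's theorem [19] says that
$$w_t(\mu,\nu)\le\rho\quad\Longleftrightarrow\quad\mu(A)\le\nu(A^\rho)+e^{-t}\ \text{ for all closed }A.\tag{2.3}$$

**Gaussian facts.** Let $\gamma$ be the standard Gaussian measure in any dimension, and $\Phi$ the standard normal distribution function. For $b\ge0$, put $G_b(v):=\Phi(\Phi^{-1}(v)+b)$. This function is increasing and concave on $[0,1]$, and $G_b(v)\le e^{b^2/2}\sqrt v$ by Cauchy–Schwarz. The Neyman–Pearson lemma and the Gaussian isoperimetric inequality give, respectively,
$$\gamma(A+v)\le G_{|v|}(\gamma(A)),\qquad\gamma(A^\rho)\ge G_\rho(\gamma(A)).\tag{2.4}$$

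## 3 Comparing the two dynamics

This section proves the estimates that the main theorems share.

### 3.1 A first bound via sublevel sets

The following bound starts our bootstrap. It uses a Lyapunov function of the type found in [10].

**Lemma 3.1 (A priori bound).** *The kernel $P$ has a unique stationary distribution $\pi_\eta$, which has a finite exponential moment. For $t\ge2$,*
$$w_t(\pi,\pi_\eta)\le13\,r_\pi\Big(\frac{18(d+t)}{2-\eta M}\Big).$$

*Proof.* Set
$$u:=\frac{9(d+t)}{2-\eta M},\qquad R:=\max\{|x|:f(x)\le u\},\qquad\lambda:=\frac{d+t}R,\qquad V(x):=\sqrt{R^2+|x|^2}.$$
By (2.1) and convexity, $|T(x)|^2\le|x|^2-\eta(2-\eta M)f(x)$. Concavity of the square root then gives
$$PV\le V+\frac{\eta d}{V}-\frac{\eta(2-\eta M)f}{2V}.$$
In particular, $PV\le V+\eta\lambda$ everywhere. If $|x|\ge R$, then $f(x)\ge u|x|/R$ and $V(x)\le\sqrt2|x|$, so $PV(x)\le V(x)-2\eta\lambda$.

Let $h:=\eta\lambda^2$. Since $V$ is $1$-Lipschitz, Gaussian concentration gives $Pe^{\lambda V}\le e^{\lambda PV+h}$. Therefore
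$$Pe^{\lambda V}\le e^{-h}e^{\lambda V}+(e^{2h}-e^{-h})\,e^{\sqrt2(d+t)}\,\mathbf 1_{\{|x|\le R\}}.$$
The transition density is positive and continuous. By the Foster–Lyapunov theorem [15, Chapters 14–15], there is a unique stationary distribution, and it integrates $e^{\lambda V}$. Smoothness gives $R^2\ge2u/M\ge\eta u$, so $h\le2(d+t)/9$. Integrating the last display yields
$$\mathbb E_{\pi_\eta}e^{\lambda V}\le3e^{2h+\sqrt2(d+t)}\le e^{3(d+t)}.$$
Hence $\pi_\eta(|x|>4R)\le e^{-(d+t)}$.

Next, $f(x/2)\le f(x)/2$ implies $\int e^{-f/2}\le2^d\int e^{-f}$. Thus
$$\pi(|x|>R)\le\pi(f>u)\le2^de^{-u/2}\le e^{-(d+t)}.$$
Any coupling now shows that $w_t(\pi,\pi_\eta)\le5R$.

Finally, let $B$ be the ball of radius $R$ around $0$. If $f(x_0)\le u$, then $f(\frac45x_0+\frac15x)\le u+f(x)$ for all $x$. Consequently
$$\pi(\tfrac45x_0+\tfrac15B)\ge5^{-d}e^{-u}\pi(B)\ge e^{-2u}.$$
Taking first $x_0=0$ and then $|x_0|=R$ gives two such sets at distance $2R/5$. So $R\le\frac52r_\pi(2u)$. ∎

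### 3.2 Forgetting the initialization

We include a short proof of the next known fact for completeness.

**Lemma 3.2 (Gaussian behavior of the kernels).** *Let $n\ge1$ and $\tau:=\sqrt{2\eta n}$. Let $\mathsf K$ be either $P^n$ or the time-$\eta n$ kernel of the Langevin Diffusion. For all Borel $A$, all $x,y$ and all $\rho\ge0$,*
$$\mathsf K(x,A)\le G_{|x-y|/\tau}(\mathsf K(y,A)),\qquad\mathsf K(x,A^\rho)\ge G_{\rho/\tau}(\mathsf K(x,A)).\tag{3.1}$$
*Consequently, for all probability measures $\mu,\nu$ and all $b\ge w_t(\mu,\nu)/\sqrt{2\eta n}$,*
$$\mu P^n(A)\le G_b(\nu P^n(A))+e^{-t}.\tag{3.2}$$

*Proof.* First let $\mathsf K=P^n$. For the first inequality, we may assume that neither $A$ nor its complement is Lebesgue-null. We show by induction that $g_n:=\Phi^{-1}(P^n(\cdot,A))$ is $1/\sqrt{2\eta n}$-Lipschitz. The case $n=1$ follows from (2.4), because $T$ is $1$-Lipschitz.

For the inductive step, write $P^{n+1}(x,A)=\gamma(\Omega_{T(x)})$, where
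$$\Omega_y:=\{(\xi,\zeta)\in\mathbb R^d\times\mathbb R:\ \zeta\le g_n(y+\sqrt{2\eta}\,\xi)\}.$$
Translation by $-\frac1{n+1}\big(v/\sqrt{2\eta},\ n|v|/\sqrt{2\eta n}\big)$ maps $\Omega_y$ into $\Omega_{y+v}$. This vector has length $|v|/\sqrt{2\eta(n+1)}$, so (2.4) completes the induction.

Since $T$ is $1$-Lipschitz, $X_n$ is a $\tau$-Lipschitz function of the standard Gaussian vector $(Z_k/\sqrt{2\eta})_{k<n}$. The second inequality thus follows from Gaussian isoperimetry.

For the diffusion, take $nj$ steps of size $\eta/j$ and let $j\to\infty$. From each fixed starting point the laws converge in total variation, by Girsanov's theorem [8]. Both inequalities pass to the limit.

To get (3.2), average the first inequality over a coupling attaining $w_t(\mu,\nu)$ and use the concavity of $G_b$. ∎

### 3.3 Growth of the radii

**Lemma 3.3 (At most linear growth).** *Let $\nu\in\{\pi,\pi_\eta\}$ and $u\ge t\ge2$.*

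*(i) In every direction there are two opposite half-spaces, each of $\nu$-measure greater than $e^{-t}$, at distance $\frac12\sqrt{\eta t}$. In particular, $r_\nu(t)\ge\frac12\sqrt{\eta t}$.*

*(ii) We have $r_\nu(u)\le C\frac ut\,r_\nu(t)$ and $Q_\nu(u)\le C\frac ut\,Q_\nu(t)$.*

*Proof.* (i) Suppose that $\nu$ has a density $p$ whose potential is $(2/\eta)$-smooth. Then $p(x+v)p(x-v)\ge e^{-2|v|^2/\eta}p(x)^2$, and Cauchy–Schwarz gives
$$\nu(A+v)\ge e^{-2|v|^2/\eta}\,\nu(A)^2.$$
This covers $\pi$ and each $P(x,\cdot)$. The inequality passes to mixtures by Jensen's inequality, so it also holds for $\pi_\eta=\pi_\eta P$. Take complementary half-spaces of measure $1/2$, and move each away from the other by $\frac14\sqrt{\eta t}$. Each retains measure at least $\frac14e^{-t/8}>e^{-t}$.

(ii) Put $r:=r_\nu(t)$ and $\kappa:=\Phi^{-1}(1-2e^{-t})\ge c\sqrt t$. Let $\tau$ be the smallest number of the form $\sqrt{2\eta n}$ with $\kappa\tau\ge2r$. By (i),
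$$\tau\le2r/\kappa+\sqrt{2\eta}\le Cr/\sqrt t.$$
Let $\mathsf K$ be the corresponding kernel of Lemma 3.2 that preserves $\nu$. For $y\in\mathbb R$, define
$$\alpha(y):=\sup\{\nu(\operatorname{dist}(\cdot,A)>y):\ \nu(A)\ge1/2\}.$$
This function is nonincreasing. It tends to $0$ at $+\infty$, because every such $A$ meets a fixed ball.

Fix $A$ with $\nu(A)\ge1/2$. By (2.2), stationarity and Markov's inequality, the set $B:=\{x:\mathsf K(x,A^r)\ge1-2e^{-t}\}$ has $\nu(B)\ge1/2$. For $y\ge r$, the two inequalities in (3.1) give
$$\Phi^{-1}(\mathsf K(x,A^y))\ge\kappa+\frac{y-r-\operatorname{dist}(x,B)}\tau\ge\frac{y+r-\operatorname{dist}(x,B)}\tau.$$
In other words, $1-\mathsf K(x,A^y)\le\mathbb P[\operatorname{dist}(x,B)>y+r-\tau\zeta]$ for $\zeta\sim\mathcal N(0,1)$. Integrating against $\nu$ and taking the supremum over $A$, we get
$$\alpha(y)\le\mathbb E\,\alpha(y+r-\tau\zeta)\qquad\text{for all }y\ge r.$$

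Let $S_j$ be the random walk started at $y\ge r$ with increments distributed as $r-\tau\zeta$, stopped when it falls below $r$. Then $\alpha(S_j)$ is a bounded submartingale, and $S_j\to\infty$ almost surely on the event that the walk never stops. So $\alpha(y)$ is at most the probability of stopping. Since $\exp(-2rS_j/\tau^2)$ is a martingale,
$$\alpha(y)\le e^{-2r(y-r)/\tau^2}\le e^{-ct(y/r-1)}.$$

Choose $y=C(u/t)r$ so that $\alpha(y)<e^{-u}$. Every set of measure at least $e^{-u}$ is then within distance $y$ of every set of measure at least $1/2$. Given $A,A'$ of measure at least $e^{-u}$, let $m$ be a median of $g:=\operatorname{dist}(\cdot,A)$. Comparing $A$ with $\{g\ge m\}$ gives $m\le y$. Comparing $A'$ with $\{g\le m\}$ gives $\operatorname{dist}(A,A')\le m+y$. Hence $r_\nu(u)\le2y$.

The claim for $Q_\nu$ follows from $Q_\nu(u)\le Q_\nu(t)+r_\nu(u)$ and $r_\nu(t)\le2Q_\nu(t)$. ∎

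### 3.4 Coupling with an exact sampler

We now show that the algorithm, started at $\pi$, moves away from $\pi$ only diffusively. We need two moment inequalities.

**Lemma 3.4 (Moment bounds).** *Let $p\ge2$.*

*(i) If $Y\sim\pi$, then $\|\nabla f(Y)\|_p^2\le M(d+p)$.*

*(ii) Let $\xi\sim\mathcal N(0,I_d)$ be independent of $(W,F)$, where $W\in L^p$ is a random vector and $F:\mathbb R^d\to\mathbb R^d$ is a random $L$-Lipschitz map with $\int F\,d\gamma=0$. Then*
$$\|W+F(\xi)\|_p^2\le\|W\|_p^2+4L^2(d+p).$$

*Proof.* (i) Integration by parts gives
$$\mathbb E_\pi|\nabla f|^p=\mathbb E_\pi\operatorname{div}(|\nabla f|^{p-2}\nabla f)\le M(d+p-2)\,\mathbb E_\pi|\nabla f|^{p-2}.$$
Hölder's inequality finishes the proof.

(ii) Condition on $(W,F)$. The Maurey–Pisier inequality [18, Theorem 2.2] states that $\mathbb E\Psi(F(\xi))\le\mathbb E\Psi(\frac\pi2DF(\xi)\xi')$ for convex $\Psi$, where $\xi'$ is an independent copy of $\xi$. Given $\xi$, the vector on the right is a centered Gaussian with covariance at most $4L^2I_d$. Hence $\|W+F(\xi)\|_p\le\|W+2L\xi'\|_p$.

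Let $m(s):=\mathbb E|W+B_s|^p$ for an independent Brownian motion $B$. By Itô's formula and Hölder's inequality, $m'\le\frac p2(d+p-2)\,m^{1-2/p}$. Thus $(m^{2/p})'\le d+p$. Integrate up to $s=4L^2$. ∎

**Proposition 3.5 (Diffusive drift).** *For all $n\ge1$ and $t\ge2$,*
$$w_t(\pi P^n,\pi)\le40\,a_t\sqrt{\eta n}.$$

*Proof.* We construct $X_n\sim\pi P^n$ and $Y_n\sim\pi$ such that
$$\|X_n-Y_n\|_p\le14\,a_p\sqrt{\eta n}\qquad\text{for all }p\ge2.\tag{3.3}$$
Markov's inequality with $p=t$ then proves the claim, since $14e<40$.

*Step 1: the exact chain.* For $u\in\mathbb R^d$, let $S_u$ be the Brenier map from $\gamma$ to the law with density proportional to
$$w\mapsto\exp\big(-|w|^2/2-f(u+\sqrt\eta\,w)\big).$$
By stability of Brenier maps, we may take $S_u(\xi)$ jointly measurable in $(u,\xi)$.

Caffarelli's theorem [7] says that the Brenier map from a law with $\beta$-smooth potential to a law with $\alpha$-strongly convex potential is $\sqrt{\beta/\alpha}$-Lipschitz. Applied to $S_u$ and its inverse, it shows that the symmetric matrix $DS_u$ lies between $(1+\eta M)^{-1/2}I_d$ and $I_d$. In particular, $S_u-\mathrm{id}$ is $(\eta M/2)$-Lipschitz. Therefore
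$$F_u(\xi):=\sqrt\eta\,(S_u(\xi)-\xi)+\eta\nabla f(u+\sqrt\eta\,S_u(\xi))$$
is $L$-Lipschitz with $L=\frac32\eta^{3/2}M$. Also $\int F_u\,d\gamma=0$, because the gradient of a potential has mean zero under its own Gibbs measure.

Let $Y_0\sim\pi$, and let $\xi_k,\xi_k'$ be independent standard Gaussians. Set
$$U_k:=Y_k+\sqrt\eta\,\xi_k,\qquad Y_{k+1}:=U_k+\sqrt\eta\,S_{U_k}(\xi'_k).$$
This is the proximal sampler: $Y_{k+1}$ is drawn from the conditional law of $Y_k$ given $U_k$. Hence $Y_k\sim\pi$ for all $k$. With $Z_k:=\sqrt\eta\,(\xi_k+\xi_k')$, we have the exact identity
$$Y_{k+1}=Y_k-\eta\nabla f(Y_{k+1})+Z_k+F_{U_k}(\xi_k').\tag{3.4}$$
Run (1.1) from $X_0:=Y_0$ with the same $Z_k$.

*Step 2: the corrected error.* Define
$$D_k:=\nabla f(Y_k)-\nabla f(Y_0),\qquad\Delta_k:=\nabla f(X_k)-\nabla f(Y_k),\qquad E_k:=X_k-Y_k-\eta D_k.$$
Then $E_0=0$, and (3.4) gives $E_{k+1}=E_k-\eta\Delta_k-F_{U_k}(\xi_k')$. By (2.1), followed by maximization over $|\Delta_k|$,
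$$|E_k-\eta\Delta_k|^2\le|E_k|^2-\eta\Big(\frac2M-\eta\Big)|\Delta_k|^2+2\eta^2|D_k||\Delta_k|\le|E_k|^2+\frac{\eta\varepsilon^2}M|D_k|^2.$$
Lemma 3.4(i) gives $\|D_k\|_p^2\le4M(d+p)$. Moreover $4L^2=9\eta^3M^2\le18\eta\varepsilon^2$, and $\xi_k'$ is independent of $(E_k,\Delta_k,U_k)$. So Lemma 3.4(ii) and the triangle inequality in $L^{p/2}$ give
$$\|E_{k+1}\|_p^2\le\|E_k\|_p^2+22\,\eta\,a_p^2.$$
Thus $\|E_n\|_p\le5a_p\sqrt{\eta n}$.

*Step 3: the correction.* We claim that $\|D_n\|_p\le6M\sqrt{\eta n(d+p)}$. If $\eta nM\ge1$, this follows from the bound on $D_n$ above. Otherwise, sum (3.4) and apply Lemma 3.4:
$$\|Y_n-Y_0\|_p\le\big(\eta n\sqrt M+\sqrt{2\eta n}+3\eta M\sqrt{\eta n}\big)\sqrt{d+p}\le6\sqrt{\eta n(d+p)}.$$
The claim follows by smoothness. Since $\eta M\le\sqrt2\,\varepsilon$, we obtain $\eta\|D_n\|_p\le9a_p\sqrt{\eta n}$. Together with Step 2, this proves (3.3). ∎

## 4 Two-sided concentration for all stable stepsizes

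Our main theorem says that passing from either of $\pi,\pi_\eta$ to the other costs only a constant factor and a change of level from $t$ to $\hat t$.

**Theorem 4.1 (Two-sided comparison).** *Let $f$ be convex and $M$-smooth with $\int e^{-f}<\infty$, and let $0<\eta<2/M$. For every $t\ge2$,*
$$w_t(\pi,\pi_\eta)\le C\min\{r_\pi(\hat t),\,r_{\pi_\eta}(\hat t)\}.\tag{4.1}$$
*Moreover, if $(\mu,\nu)$ is either $(\pi_\eta,\pi)$ or $(\pi,\pi_\eta)$, then*
$$Q_\mu(t)\le C\,Q_\nu(\hat t)\qquad\text{and}\qquad r_\mu(t)\le C\,r_\nu(\hat t).\tag{4.2}$$
*In particular, both $Q_{\pi_\eta}(t)/Q_\pi(t)$ and $r_{\pi_\eta}(t)/r_\pi(t)$ lie between $c/(1+\theta_t^2)$ and $C(1+\theta_t^2)$.*

For $\eta\le1/M$ this gives (1.2). Since $Q_\pi$ grows at most linearly, the theorem contains the sub-exponentiality result [2, Theorem 5.1]. If $f$ is $m$-strongly convex, then $Q_\pi(t)\le C\sqrt{(d+t)/m}$. So for $\eta\le1/M$ it also recovers the sub-Gaussian bound [2, Theorem 4.1], up to the constant.

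We prove the theorem in §4.1 and construct matching examples in §4.2.

### 4.1 Proof

Write $z(t):=w_t(\pi,\pi_\eta)$. The main step bounds $z$ in terms of itself.

**Lemma 4.2 (Self-bounding inequality).** *Suppose either that $\nu=\pi_\eta$, or that $\nu=\pi$ and $\varepsilon\le1/240$. Then for all $t\ge2$,*
$$z(t)\le\tfrac12z(t+2)+C\,r_\nu(\hat t).$$

*Proof.* Let $\mu$ be the other of the two distributions. Set
$$b:=240a_t,\qquad s:=2t+4+b^2,\qquad n:=\Big\lfloor\frac{z(t+2)^2}{2\eta b^2}\Big\rfloor+1,\qquad\ell:=\frac{z(t+2)+b\sqrt\eta}2.$$
This choice of $n$ has two consequences.

First, $z(t+2)/\sqrt{2\eta n}\le b$. So (3.2) and $\pi_\eta P^n=\pi_\eta$ give, for every Borel $A$,
$$\pi P^n(A)\le e^{b^2/2}\sqrt{\pi_\eta(A)}+e^{-t-2},\qquad\pi_\eta(A)\le e^{b^2/2}\sqrt{\pi P^n(A)}+e^{-t-2}.\tag{4.3}$$

Second, $120a_t\sqrt{\eta n}=\frac b2\sqrt{\eta n}\le\ell$. So Proposition 3.5 gives
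$$w_u(\pi P^n,\pi)\le\ell\qquad\text{whenever }u\ge2\text{ and }a_u\le3a_t.\tag{4.4}$$

We claim that every closed $A$ satisfies
$$\mu(A)\le e^{b^2/2}\sqrt{\nu(A^\ell)}+2e^{-t-2}.\tag{4.5}$$

- *Case 1: $\nu=\pi_\eta$.* By (4.4) with $u=t+2$, we have $\pi(A)\le\pi P^n(A^\ell)+e^{-t-2}$. Apply the first inequality of (4.3) to $A^\ell$.
- *Case 2: $\nu=\pi$ and $\varepsilon\le1/240$.* Here $a_s^2\le4a_t^2+\varepsilon^2b^2\le5a_t^2$. By (4.4) with $u=s$, we have $\pi P^n(A)\le\pi(A^\ell)+e^{-s}$. Insert this into the second inequality of (4.3), and use $e^{(b^2-s)/2}=e^{-t-2}$.

If $\nu(A^\ell)<e^{-s}$, then (4.5) gives $\mu(A)\le3e^{-t-2}\le e^{-t}$. Otherwise, (2.2) gives $\nu(A^{\ell+r_\nu(s)})\ge1-e^{-t}$. Either way,
$$\mu(A)\le\nu(A^{\ell+r_\nu(s)})+e^{-t}.$$
By (2.3), $z(t)\le\ell+r_\nu(s)$. Lemma 3.3(i) gives $\frac12b\sqrt\eta\le r_\nu(s)$. Since $s\le C\hat t$, Lemma 3.3(ii) gives $r_\nu(s)\le Cr_\nu(\hat t)$. ∎

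*Proof of Theorem 4.1.* By Lemmas 3.1 and 3.3, $z$ grows at most linearly. Hence $2^{-j}z(t+2j)\to0$. Also $\widehat{t+2j}\le(1+j)\hat t$, because $t\ge2$. In the cases covered by Lemma 4.2, iterating that lemma and applying Lemma 3.3(ii) gives
$$z(t)\le C\sum_{j\ge0}2^{-j}(1+j)\,r_\nu(\hat t)\le Cr_\nu(\hat t).$$

The remaining case is $\nu=\pi$ and $\varepsilon>1/240$. Then $\eta M>1/240$, so
$$\frac{d+t}{2-\eta M}=\frac{a_t^2}{\eta^2M^2}\le C\hat t.$$
Lemmas 3.1 and 3.3 give $z(t)\le Cr_\pi(\hat t)$ directly. This proves (4.1).

Since $2e^{-t-1}\le e^{-t}$, a coupling attaining $z(t+1)$ shows that
$$Q_\mu(t)\le Q_\nu(t+1)+z(t+1).$$
The same coupling shows that $\mu(A)\ge e^{-t}$ implies $\nu(A^{z(t+1)})\ge e^{-t-1}$. Hence
$$r_\mu(t)\le r_\nu(t+1)+2z(t+1).$$
Now (4.2) follows from (4.1), the bound $r_\nu\le2Q_\nu$, and Lemma 3.3(ii). One more application of Lemma 3.3(ii), with $u=\hat t$, bounds the ratios. ∎

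### 4.2 Tightness

When $\eta^2M^2d=O(t)$, the two sides of (1.2) already agree up to a constant. The next result covers the remaining range.

**Theorem 4.3 (Both sides are attained).** *There is a universal constant $K_0$ such that, whenever $\eta\le1/M$ and $\eta^2M^2d\ge K_0$, there are convex $M$-smooth potentials $f_1,f_2$ on $\mathbb R^d$, each with a choice of minimizer, satisfying for all $t\ge2$*
$$\frac{Q_{\pi_\eta}(t)}{Q_\pi(t)}\ge c\,\frac{\eta^2M^2d}t\quad\text{for }f_1,\qquad\qquad\frac{Q_\pi(t)}{Q_{\pi_\eta}(t)}\ge c\,\frac{\eta^2M^2d}t\quad\text{for }f_2.$$

The idea is that discretization moves a high-dimensional Gaussian to a slightly larger sphere. We add one coordinate whose restoring force depends on which sphere the other coordinates occupy.

*Proof.* Rescale so that $M=4$ and $\eta\le1/4$. Write points as $(x,y)\in\mathbb R^k\times\mathbb R$ with $k=d-1$, and let $y_\pm:=\max(\pm y,0)$. Set
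$$b:=\frac{\eta\sqrt k}{40},\qquad\beta:=\frac1{\sqrt k},\qquad\omega:=\frac\beta b,\qquad g(x):=\sqrt{b^2+|x|^2}-\sqrt k-5b.$$
Then $b^2\asymp\eta^2M^2d$, so we may assume that $b$ is large. Note that $b/\omega=b^2\sqrt k$.

Let $H(0)=0$ and $H'(v)=\min(v_+,b)$. Define
$$\begin{aligned}
f_1(x,y)&:=\tfrac12|x|^2+\tfrac12y_-^2+H(g(x)-\omega y)+\tfrac14\beta y,\\
f_2(x,y)&:=\tfrac12|x|^2+\tfrac12y_-^2+H(g(x)+\omega y).
\end{aligned}$$
Both functions are convex and coercive. They are $4$-smooth, because $H''\le1$, $|\nabla g|^2+\omega^2\le2$, $H'\le b$ and $\nabla^2g\preceq I/b$. We take the minimizers $(0,-\beta/4)$ and $(0,0)$, respectively.

By Lemma 3.3(ii) and monotonicity in $t$, it suffices to work at $t=2$. For each potential we show that one radius is at most $C\sqrt k$ and the other is at least $cb^2\sqrt k$.

*The two spheres.* For both potentials, $|\nabla_xf-x|\le b$. Unroll the $x$-component of the stationary chain into the infinite past. Since $\eta\sum_{j\ge0}(1-\eta)^j=1$, the vector $x$ is within distance $b$ of a $\mathcal N(0,v^2I_k)$ vector, where
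$$v=(1-\eta/2)^{-1/2}\in[1+\eta/4,\,2].$$
For the stationary diffusion, the same argument applies with $v=1$.

The norm of this Gaussian vector has mean in $[v(\sqrt k-1),v\sqrt k]$ and variance at most $4$. Also $\eta\sqrt k/4=10b$. So for large $b$, Chebyshev's inequality gives
$$\pi(g\le-2b)\ge0.99,\qquad\pi_\eta(g\ge2b)\ge0.99.\tag{4.6}$$
Under both distributions, $\mathbb E|x|\le3\sqrt k$.

*The potential $f_1$.* Under $\pi$, condition on an $x$ with $g(x)\le0$. The unnormalized density of $y$ equals $e^{-\beta y/4}$ for $y\ge0$, and is at most $e^{-y^2/2+|y|/4}$ for $y<0$. So the conditional mean of $|y|$ is at most $C/\beta$. By (4.6) and Markov's inequality, $Q_\pi(2)\le C\sqrt k$.

Under $\pi_\eta$, stationarity of $\mathbb Ey$ gives $\mathbb E\,\partial_yf_1=0$. That is,
$$\omega\,\mathbb EH'(g-\omega y)=\beta/4-\mathbb Ey_-\le\omega b/4.$$
Hence $\pi_\eta(g-\omega y\ge b)\le1/4$. By (4.6), $\pi_\eta(y>b/\omega)\ge0.74$. Thus $Q_{\pi_\eta}(2)\ge b^2\sqrt k$.

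*The potential $f_2$.* Under $\pi$, condition on an $x$ with $g(x)\le-2b$. The density of $y$ attains its maximum on all of $[0,2b/\omega]$, so it is bounded by $\omega/(2b)$. By (4.6), every ball of radius $b/(2\omega)$ has $\pi$-measure at most $0.51$, whatever its center. Thus $Q_\pi(2)\ge\frac12b^2\sqrt k$.

Under $\pi_\eta$, write $\partial_yf_2=h-y_-$, where $h:=\omega H'(g+\omega y)\in[0,\beta]$. Stationarity of $\mathbb Ey$ gives $\mathbb Ey_-=\mathbb Eh\le1$. Stationarity of $\mathbb Ey^2$ gives
$$\mathbb E[y(h-y_-)]=1+\frac\eta2\,\mathbb E(h-y_-)^2.$$
Using $h\le1$, $\eta\le1$ and $(h-y_-)^2\le1+y_-^2$, we obtain
$$\mathbb E[hy_+]\le\tfrac32+\mathbb E\big[y_--\tfrac12y_-^2\big]\le2.$$
On $\{g\ge2b,\ y\ge0\}$ we have $h=\beta$. Therefore $\mathbb E[y_+\mathbf 1_{\{g\ge2b\}}]\le2\sqrt k$. By (4.6) and Markov's inequality, $Q_{\pi_\eta}(2)\le C\sqrt k$. ∎

## 5 Asymptotically exact concentration for small stepsizes

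When $\theta_t$ is small, the constant in the comparison of radii can be replaced by $1+o(1)$. The argument applies to any seminorm $N$, such as a single coordinate or the $\ell_\infty$ norm. Normalize $N$ so that $\max_{|x|=1}N(x)=1$, and define $Q^N_\nu$ like $Q_\nu$ with $N$ in place of $|\cdot|$.

**Theorem 5.1 (Relative error of quantiles).** *In the setting of Theorem 4.1, let $t\ge2$ and suppose that $\theta:=\theta_t\le1/3$. Put*
$$\Lambda:=\log\frac{Q_\pi(t)}{\theta\,Q^N_\pi(t)}.$$
*If $\theta\Lambda^{3/2}\le c$, then*
$$\left|\frac{Q^N_{\pi_\eta}(t)}{Q^N_\pi(t)}-1\right|\le C\,\theta\Lambda^{3/2}.$$

For the Euclidean norm, $\Lambda=\log(1/\theta)$. In that case the error depends on $f$ only through $M$.

### 5.1 Proof

The proof of Lemma 4.2 used a single time scale. Here we use every dyadic scale between the one on which $N$ varies and the one on which the algorithm forgets its initialization.

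Write $q:=Q_\pi^N(t)$ and $s:=2t+\Lambda$. Since $q\le Q_\pi(t)$, we have $\Lambda\ge\log(1/\theta)\ge1$. Hence $s\le3\Lambda t$ and $a_s\le\theta\sqrt{3\Lambda t}$.

*Step 1: a scale on which errors add.* Let $\psi(v)$ be $\Phi^{-1}(v)$ clipped to $[-\sqrt{3t},\sqrt{3t}]$. This function is nondecreasing and $3e^{3t/2}$-Lipschitz, and it satisfies $\psi(G_b(v))\le\psi(v)+b$. Also $3e^{3t/2-s}\le3\theta/e\le a_s$. Therefore
$$v\le G_b(v')+e^{-s}\quad\Longrightarrow\quad\psi(v)\le\psi(v')+b+a_s.\tag{5.1}$$

*Step 2: chaining over time scales.* If $e$ is a unit vector with $N(e)=1$, then the supporting functional of $N$ at $e$ is $\langle e,\cdot\rangle$. So $\{N\le q\}$ lies in a slab of width $2q$. Lemma 3.3(i) then gives $q\ge\frac14\sqrt{\eta t}$. Hence $n_0:=\lceil q^2/(\eta t)\rceil$ satisfies
$$q/\sqrt t\le\sqrt{\eta n_0}\le5q/\sqrt t.$$
Let $n_j:=2^jn_0$.

At the first scale, Proposition 3.5 gives
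$$\ell:=w_s(\pi P^{n_0},\pi)\le C\theta\sqrt\Lambda\,q.\tag{5.2}$$

At the intermediate scales, apply (3.2) with $n_j$ steps to the pair $\pi,\pi P^{n_j}$, in both orders. By Proposition 3.5 we may take $b=40a_s$. So (5.1) gives, for every Borel $A$,
$$|\psi(\pi P^{n_{j+1}}(A))-\psi(\pi P^{n_j}(A))|\le41a_s.\tag{5.3}$$

For the last scale, note that $\theta_s\le\theta$, so $\hat s\le2s$. Theorem 4.1 and Lemma 3.3 give
$$w_s(\pi,\pi_\eta)\le C\Lambda\,Q_\pi(t)=C\Lambda e^\Lambda\theta q.$$
Thus some integer $J\le C\Lambda$ satisfies $w_s(\pi,\pi_\eta)/\sqrt{2\eta n_J}\le\theta\sqrt t\le a_s$. Applying (3.2) and (5.1) to the pair $\pi,\pi_\eta$ gives
$$|\psi(\pi_\eta(A))-\psi(\pi P^{n_J}(A))|\le2a_s.\tag{5.4}$$

Put $\Psi_\nu(\rho):=\psi(\nu(N\le\rho))$. Sum (5.3) over $j<J$ and add (5.4). Then use (5.2), the fact that $N$ is $1$-Lipschitz, and (5.1) with $b=0$. For every $\rho$, we obtain
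$$\Psi_\pi(\rho-\ell)-B\le\Psi_{\pi_\eta}(\rho)\le\Psi_\pi(\rho+\ell)+B,\qquad B:=C\theta\Lambda^{3/2}\sqrt t.\tag{5.5}$$

*Step 3: from probabilities to radii.* The dilation inequality of Lovász–Simonovits and Guédon [14, 12] states that for a log-concave probability measure $\pi$, a seminorm $N$, and $\rho,\lambda>0$,
$$\pi(N>(1+\lambda)\rho)\le\pi(N>\rho)^{1+\lambda/2}.$$
Since $\pi(N>q)=e^{-t}$, it follows for $\lambda\le1$ that
$$\pi(N>(1+\lambda)q)\le e^{-t-\lambda t/3},\qquad\pi\Big(N>\frac q{1+\lambda}\Big)\ge e^{-t+\lambda t/3}.$$

For $h\in[2t/3,4t/3]$, no clipping occurs in $\psi(1-e^{-h})$. The standard bound $\Phi'(\Phi^{-1}(v))\le v\sqrt{2\log(1/v)}$ shows that its derivative in $h$ is at least $1/\sqrt{3t}$. Writing $\psi_t:=\psi(1-e^{-t})$, we conclude that
$$\Psi_\pi((1+\lambda)q)\ge\psi_t+\frac{\lambda\sqrt t}6,\qquad\Psi_\pi\Big(\frac q{1+\lambda}\Big)\le\psi_t-\frac{\lambda\sqrt t}6.$$
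Take $\lambda:=7B/\sqrt t$, which is at most $1$ by hypothesis. By (5.5),
$$\Psi_{\pi_\eta}\Big(\frac q{1+\lambda}-\ell\Big)<\psi_t<\Psi_{\pi_\eta}\big((1+\lambda)q+\ell\big).$$
So $Q^N_{\pi_\eta}(t)$ lies between these two arguments. Therefore $|Q^N_{\pi_\eta}(t)-q|\le\lambda q+\ell\le C\theta\Lambda^{3/2}q$. ∎

### 5.2 Tightness

For $f(x)=\frac M2|x|^2$, the distribution $\pi_\eta$ is $\pi$ dilated by $(1-\eta M/2)^{-1/2}$. For $\eta\le1/M$, every ratio of quantiles is therefore $1+\Theta(\eta M)$. When $t\ge d$, this matches Theorem 5.1 up to the logarithmic factor. We do not claim that this factor is necessary, or that Theorem 5.1 is optimal for $t\ll d$.

## 6 Further extensions

### 6.1 Lipschitz statistics

The coupling in (4.1) transfers concentration inequalities from $\pi$ to $\pi_\eta$ while keeping them centered at the mean under $\pi$.

**Corollary 6.1 (Dimension-free tail rate).** *Let $\eta\le1/M$ and $\alpha\in[1,2]$. Suppose that $\pi(|g-\mathbb E_\pi g|>\sigma t^{1/\alpha})\le e^{-t}$ for all $1$-Lipschitz $g$ and all $t\ge2$. Then for all such $g$ and all $\delta\le e^{-2}$,*
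$$\mathbb P_{X\sim\pi_\eta}\Big[\,|g(X)-\mathbb E_\pi g|>C\sigma\big(\eta^2M^2d+\log(1/\delta)\big)^{1/\alpha}\Big]\le\delta.$$

*Proof.* Applying the hypothesis to distance functions gives $r_\pi(u)\le2\sigma(u+1)^{1/\alpha}$ for $u\ge2$. Let $t=\log(1/\delta)$. Combine the hypothesis and (4.1), both at level $t+1$, by a union bound. ∎

For $\alpha=1$, the hypothesis always holds with $\sigma^2$ a universal multiple of the Poincaré constant of $\pi$. By the recently proved Kannan–Lovász–Simonovits conjecture [5, Theorem 1.1], that constant is at most $C\|\operatorname{Cov}(\pi)\|_{\mathrm{op}}$. So with probability at least $1-\delta$ under $\pi_\eta$,
$$|X-x^*|\le\mathbb E_{Y\sim\pi}|Y-x^*|+C\,\|\operatorname{Cov}(\pi)\|_{\mathrm{op}}^{1/2}\big(\eta^2M^2d+\log(1/\delta)\big).$$
This has the form of [2, Theorem 5.1], but the coefficient of $\log(1/\delta)$ is now, up to a universal constant, the largest standard deviation of $\pi$. Discretization contributes only an additive term. The case $\alpha=2$ transfers Gaussian concentration without requiring strong convexity.

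### 6.2 Iterates of the algorithm

**Corollary 6.2 (Bounds along the trajectory).** *In the setting of Theorem 4.1, start (1.1) at $X_0=x^*$. For all $n\ge0$ and $t\ge2$,*
$$\mathbb P\big[\,|X_n-x^*|>C\,Q_\pi(\hat t)\,\big]\le e^{-t}.$$

*Proof.* Run a stationary copy $X'_n$ with the same noise. Since $T$ is $1$-Lipschitz,
$$|X_n-x^*|\le|X_n'-x^*|+|X_0'-x^*|.$$
The right side is at most $2Q_{\pi_\eta}(t+1)$ with probability at least $1-e^{-t}$. Apply (4.2) and Lemma 3.3(ii). ∎
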